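# Sharp lower bounds on the least singular value of a heavy-tailed random matrix under limited independence

Claude

*Autonomous unpublished manuscript*

### Abstract

Let $\mathbf X_{pn}$ be a $p\times n$ random matrix with isotropic columns whose one-dimensional marginals have tails at most $M/z^{2+\alpha}$, where $\alpha\in(0,2]$. For independent columns, Yaskov found a lower bound on the least singular value of $\mathbf X_{pn}^\top/\sqrt n$ that is optimal up to a constant factor. We prove that his bound holds with probability at least $1-\delta$, for $e^{-p}\le\delta<1$, when the columns are only $k$-wise independent with $k\ge A_\alpha\log(2p/\delta)$. This order of $k$ cannot be lowered when $M\ge 6^{\alpha/2}$, $\delta\le1/2$, $p$ is large and $p/n$ is close to a small constant. We also obtain a bound for every even $k$.

**Keywords:** Random matrices; Singular values; Heavy tails; Limited independence.

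**AMS MSC 2020:** 60B20.

## 1 Introduction

This paper determines how much independence is needed for the sharp lower bound on the least singular value of a heavy-tailed random matrix.

Let $X_1,\dots,X_n$ be random vectors in $\mathbb R^p$ with $\mathbb EX_iX_i^\top=I_p$, not necessarily identically distributed. Let $\mathbf X_{pn}$ be the matrix with these columns, and write $s_p$ for the least singular value of $n^{-1/2}\mathbf X_{pn}^\top$. The columns are *$k$-wise independent* if any $k$ or fewer of them are independent. Our tail assumption is that, for some $M>0$ and $\alpha\in(0,2]$,

$$\mathbb P(|(X_i,v)|>z)\le \frac{M}{z^{2+\alpha}}\quad\text{for all } i,\ z>0\text{ and unit } v\in\mathbb R^p.\tag{1.1}$$

For independent columns, lower bounds on $s_p$ were obtained by the barrier method [12, 16], the small-ball method [7], the PAC-Bayesian method [10] and Gaussian comparison [14, 15]. Under (1.1), Yaskov [17] proved for i.i.d. columns that $1-s_p$ is at most of order $(p/n)^{\alpha/(2+\alpha)}$, with a logarithmic correction for $\alpha=2$. He also showed that this order is optimal.

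Under $k$-wise independence the usual tool is the trace of a power. Lovett and Sodin [8] used it for the norm of sign matrices. The closest earlier work is that of Doron, Murtagh, Vadhan and Zuckerman [4] on sampling edges of a graph. In our notation, they need a sample of order $p(p/\delta)^{2/k}\log p$ for even $k\le\log p$. Their argument also applies to truncated columns, but the factor $\log p$ makes it uninformative when $n$ is proportional to $p$.

We show that $k$ of order $\log(2p/\delta)$ gives the bound of [17] without any loss, and that this order is necessary in general. One obstacle is that high trace moments are dominated by rare clusters of nearly parallel columns, although such clusters do not harm $s_p$. We therefore pass to symmetric tensors of a suitable order and cap the contribution of each column there.

The results are stated in Section 2 and proved in Section 3. The auxiliary lemmas are proved in the Appendix, which is Section 4.

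## 2 Main results

For $x>0$, put

$$\varepsilon_\alpha(x)=\begin{cases}K_\alpha x^{\alpha/(2+\alpha)},&\alpha\in(0,2),\\ \sqrt{x\max\{1,\log(1/x)\}},&\alpha=2,\end{cases}\qquad K_\alpha=\big(\alpha(1-\alpha/2)\big)^{-2/(2+\alpha)}.$$

Below, $A_\alpha$ depends only on $\alpha$.

**Theorem 2.1.** *Let $C\ge1$, $n>p\ge1$ and $\delta\in(0,1)$, and let (1.1) hold with $M=C^{\alpha/2}$. If the columns are $k$-wise independent with $k\ge A_\alpha\log(2p/\delta)$, then, with probability at least $1-\delta$,*

$$s_p^2\ge1-13\,\varepsilon_\alpha(Cy),\qquad y=\frac{\max\{p,\log(1/\delta)\}}{n}.$$

For independent columns and $\delta=e^{-p}$, this implies Theorem 2.1 of [17], with 13 in place of 14. We have not optimized that constant. For $\delta=p^{-10}$ and large $p$, the same bound needs only $O(\log p)$-wise independence.

The next result covers smaller $k$.

**Theorem 2.2.** *Let $C\ge1$, $n>p\ge1$ and $\delta\in(0,1)$, and let (1.1) hold with $M=C^{\alpha/2}$. If the columns are $k$-wise independent for an even $k\ge2$, then, with probability at least $1-\delta$,*

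$$s_p^2\ge1-A_\alpha\,\varepsilon_\alpha(Cy),\qquad y=\frac{p+k}{n}\Big(\frac p\delta\Big)^{2/k}.$$

Our upper bounds concern the dependence on $\delta$ and on $p$, respectively.

**Theorem 2.3.** *For every $\alpha\in(0,2]$ there is $c>0$ with the following property. Suppose that $1\le k\le c\log(1/\delta)$ and $y=(p+k)\delta^{-2/k}/n\le c$. Then there are $k$-wise independent, identically distributed isotropic columns satisfying (1.1) with $M=6^{\alpha/2}$ such that*

$$\mathbb P\big(s_p^2\le1-c\,\varepsilon_\alpha(y)\big)>\delta.$$

**Theorem 2.4.** *Let $y\in(0,1)$ and $p=yn+o(n)$. There is $c=c(y)>0$ such that, for large $n$, there are $\lfloor c\log p\rfloor$-wise independent standard normal vectors $X_1,\dots,X_n$ in $\mathbb R^p$ with $\mathbb P(s_p=0)\to1$.*

**Corollary 2.5.** *Fix $\alpha\in(0,2]$, $C\ge6$ and a sufficiently small $y_0>0$, and let $p=y_0n+o(n)$. There is $c>0$ such that, for large $n$ and every $\delta\in[e^{-p},1/2]$, the conclusion of Theorem 2.1 fails for some $\lfloor c\log(p/\delta)\rfloor$-wise independent isotropic columns satisfying (1.1) with $M=C^{\alpha/2}$.*

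Theorem 2.3 also shows that, for fixed $C\ge6$ and small $y$, Theorem 2.2 is optimal up to a constant factor when $\log p\le k\le c\log(1/\delta)$. We do not determine the optimal power of $p$ in Theorem 2.2 when $k=o(\log p)$.

## 3 Proofs

Put $\beta=1+\alpha/2$. The letter $A$ denotes constants that depend only on $\alpha$ and may change from line to line.

Theorems 2.1 and 2.2 use the same construction. Fix real numbers $d\ge p$ and $t\in[\log2,2d]$, and set

$$\varepsilon=\varepsilon_\alpha(Cd/n),\qquad b=\frac d{n\varepsilon},\qquad \eta=\frac1{18n\varepsilon},\qquad h(x)=\int_0^x\min\{1,z\}\,dz .$$

We may assume that $\varepsilon<1/13$, since otherwise both theorems are trivial. We check in the Appendix that, for all $i$, $z>0$ and unit $v$,

$$n\,\mathbb P\big(b(X_i,v)^2>z\big)\le dz^{-\beta},\qquad n\,\mathbb Eh\big(b(X_i,v)^2\big)\le2d.\tag{3.1}$$

The function $G(x)=x\log(e+ed/x)$, with $G(0)=0$, is increasing and concave, and $G(x)\ge x$. Let $r$ be the largest positive integer with $G(r-1)\le t/16$. Then $r-1\le d$ and $G(r)>t/16$. Let $\mathcal H$ be the space of symmetric tensors in $(\mathbb C^p)^{\otimes r}$. We have

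$$D':=\binom{p+r-2}{r-1}\le e^{G(r-1)}\le e^{t/16},\qquad D:=\dim\mathcal H\le pD'.$$

For $x\in\mathbb R^p$, define

$$u_x=\frac{\sqrt\eta\,x}{\sqrt{1+\eta|x|^2}},\qquad \Sigma_x=I-u_xu_x^\top=(I+\eta xx^\top)^{-1}.$$

On $\mathcal H$, define

$$Y(x)=I-\Sigma_x^{\otimes r},\qquad W=\frac{18}r\sum_{i=1}^nY(X_i)-\frac1\varepsilon I .$$

Let $\mathcal L(B)$ be the sum of the $r$ operators that apply a matrix $B$ to one tensor factor. Since $1-\prod(1-a_j)\le\sum a_j$ for $a_j\in[0,1]$,

$$0\preceq Y(x)\preceq I,\qquad Y(x)\preceq\mathcal L(u_xu_x^\top)\preceq\eta\,\mathcal L(xx^\top).\tag{3.2}$$

Testing on the tensors $v^{\otimes r}$ gives

$$s_p^2\ge1+\varepsilon\lambda_{\min}(W).\tag{3.3}$$

The following two lemmas are proved in the Appendix.

**Lemma 3.1.** *If the columns are independent, then*
$$\mathbb E\exp\{-\tfrac{4d}9(\lambda_{\min}(W)+13)\}\le e^{t/16-2d}.$$

**Lemma 3.2.** *If the columns are independent, then, for all $m\ge1$,*
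$$\|\lambda_{\max}(W)_+\|_{L^m}\le A(1+m/t)^{3/2}.$$

*Proof of Theorem 2.1.* Take $d=\max\{p,\log(1/\delta)\}$, $t=\log(2p/\delta)\le2d$ and $\tau=\min\{t,d\}$. Let $\widetilde W$ be built from independent columns with the same individual laws. By Lemma 3.1 and Jensen's inequality,

$$D\,\mathbb E\exp\{-\tfrac{4\tau}9(\lambda_{\min}(\widetilde W)+13)\}\le pe^{t/8-2\tau}\le\delta/2.\tag{3.4}$$

For $t\le d$, the last step follows from $pe^{-t}=\delta/2$. For $t>d$, it follows from $de^{-3d/4}\le1/2$ and $e^{-d}\le\delta$.

Let $R\ge2$ be a large constant and $m=\lceil Rt\rceil$. By Lemma 3.2, we can choose $\Lambda=AR^{3/2}$ so that

$$\big\|2(\lambda_{\max}(\widetilde W)+13)_+/\Lambda\big\|_{L^{2m}}\le e^{-1}.\tag{3.5}$$

We approximate the exponential by Chebyshev polynomials $T_j$, in the manner of [11]. Put $\mu=2\tau\Lambda/9$, and let $\xi$ be the difference of two independent Poisson variables with mean $\mu/2$. The generating function of $\xi$ gives $\mathbb ET_{|\xi|}(z)=e^{\mu(z-1)}$ for all real $z$. Chernoff's bound with parameter $R^{-3/4}$ gives

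$$\kappa:=\mathbb P(|\xi|>m)\le2\exp\{-mR^{-3/4}+\mu R^{-3/2}\}\le2\exp\{-(R^{1/4}-A)t\}.$$

Fix $R=R(\alpha)$ so large that $\kappa+e^{-m}\le e^{-10t}$. Define a polynomial of degree at most $m$ by

$$P(x)=\mathbb E\,T_{|\xi|}\Big(1-\frac{x+13}\Lambda\Big)\mathbf 1(|\xi|\le m).$$

Recall that $T_j\ge1$ on $[1,\infty)$, $|T_j|\le1$ on $[-1,1]$, and $|T_j(z)|\le(2|z|)^j$ for $z\le-1$. Hence $P(x)\ge1-\kappa$ for $x\le-13$, and for all real $x$,

$$|P(x)|\le e^{-2\tau(x+13)/9}+\kappa+\big(2(x+13)_+/\Lambda\big)^m.$$

If $k\ge4Rt$, then $k\ge2m$, so $\mathbb E\operatorname{tr}P(W)^2=\mathbb E\operatorname{tr}P(\widetilde W)^2$. Minkowski's inequality, (3.4) and (3.5) now give

$$(1-\kappa)\,\mathbb P(\lambda_{\min}(W)\le-13)^{1/2}\le\big(\mathbb E\operatorname{tr}P(\widetilde W)^2\big)^{1/2}\le\sqrt{\delta/2}+\sqrt D\,e^{-10t}.$$

Since $\sqrt D\le e^t$ and $e^{-t}\le\min\{\delta,1/2\}$, the probability on the left is at most $\delta$. The theorem follows from (3.3). □

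*Proof of Theorem 2.2.* Take $d=p+k$, $t=k$ and $L=(p/\delta)^{1/k}$. Let $\widetilde X_i$ be independent, with the same individual laws as $X_i$. Let $\chi_i$ be independent Bernoulli variables with mean $L^{-2}$, independent of the $\widetilde X_i$.

The vectors $L\chi_i\widetilde X_i$ are isotropic and satisfy (1.1) with $CL^2$ in place of $C$. Apply the construction to them, so that $\varepsilon=\varepsilon_\alpha(Cy)$. Put

$$Y_i=\tfrac{18}rY(LX_i),\qquad \widetilde Y_i=\tfrac{18}rY(L\widetilde X_i),\qquad W'=\sum_i\chi_i\widetilde Y_i-\varepsilon^{-1}I.$$

Lemmas 3.1 and 3.2 give $\mathbb E\|W'\|^k\le A_1^k$ for some $A_1=A_1(\alpha)$. In particular,

$$L^{-2}\sum_i\mathbb EY_i\succeq(\varepsilon^{-1}-A_1)I.\tag{3.6}$$

Let $F(q)$ be the value of $\mathbb E\operatorname{tr}\big(\sum_i\chi_i(\widetilde Y_i-\mathbb E\widetilde Y_i)\big)^k$ when the $\chi_i$ have mean $q$. Terms in which some index occurs exactly once vanish, so $F$ is a polynomial of degree at most $k/2$. It is non-negative on $[0,1]$, and non-decreasing there by Jensen's inequality.

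For $q=L^{-2}$, the matrix under the trace is $W'-\mathbb E(W'\mid\chi)$. Hence $F(L^{-2})\le D(2A_1)^k$. Among polynomials of a given degree bounded by one on an interval, the Chebyshev polynomial is the largest outside it. Therefore

$$F(1)\le T_{k/2}(2L^2-1)F(L^{-2})\le pe^{k/16}(4A_1L)^k.$$

By $k$-wise independence and Markov's inequality,

$$\mathbb P\Big(\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|>8A_1L^2\Big)\le pL^{-k}=\delta.$$

Outside this event, (3.2) and (3.6) yield $s_p^2/\varepsilon\ge L^{-2}\lambda_{\min}(\sum_iY_i)\ge\varepsilon^{-1}-9A_1$. □

*Proof of Theorem 2.3.* Let $Z_i$ be standard normal vectors in $\mathbb R^p$. Let $\zeta_i$ be copies of a variable $\zeta$ with $\mathbb P(\zeta>z)=(z_0/z)^\beta$ for $z\ge z_0=1-1/\beta$, so that $\mathbb E\zeta=1$. Take all of these independent, and set

$$X_i=\sqrt{\zeta_i(1+e_i)}\,Z_i,\qquad e_i\in\{-1,1\}.$$

If the signs are uniform and $k$-wise independent given $(\zeta_i,Z_i)_{i\le n}$, then the $X_i$ are $k$-wise independent, identically distributed and isotropic. They satisfy (1.1) with $M=6^{\alpha/2}$, because $\mathbb E|g|^{2\beta}\le3^{\beta-1}$ for $g\sim\mathcal N(0,1)$.

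We first consider an auxiliary law for the signs. Put $c_1=10^{-5}$, and choose $b>0$ so that $\kappa:=\mathbb E\min\{1,b\zeta\}^2=c_1y$. For small $b$, the quantity $\kappa$ is of order $b^\beta$ if $\alpha<2$, and of order $b^2\log(1/b)$ if $\alpha=2$. Hence

$$\mathbb E\zeta\min\{1,b\zeta\}\ge\kappa/b\ge\varepsilon_\alpha(y)/A.$$

Let $\phi(z)=\operatorname{sign}(|z|-z_1)$, where $z_1$ is the median of $|g|$. Then $\mathbb E\phi(g)=0$ and $\mathbb Eg^2\phi(g)>0$. Draw $v$ uniformly from the unit sphere. Given $v$ and all $(\zeta_i,Z_i)$, draw the signs independently with means $-\min\{1,b\zeta_i\}\phi((Z_i,v))$.

Given $v$, the variables $(X_i,v)^2$ are i.i.d. with mean at most $1-\varepsilon_\alpha(y)/A$. Split them according to whether $\zeta_i\le n^{1/\beta}$, and use the variance for the first part and the mean for the second. This shows that their average has mean absolute deviation at most $A\varepsilon_\alpha(1/n)$. Since $ny\ge e^{2/c}$, for small $c$ we obtain

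$$s_p^2\le1-c\,\varepsilon_\alpha(y)\quad\text{with auxiliary probability at least }3/4.\tag{3.7}$$

Let $f$ be the auxiliary density of the signs with respect to the uniform law, given $(\zeta_i,Z_i)_{i\le n}$. Let $f^{\le k}$ be its Fourier–Walsh projection onto degrees at most $k$. The Hermite expansion of the even function $\phi$ gives $0\le\mathbb E\phi((Z_1,v))\phi((Z_1,v'))\le(v,v')^2$. With $v'$ an independent copy of $v$, it follows that

$$\mathbb E\|f^{\le k}\|_2^2\le\sum_{j\le k}\binom nj\kappa^j\,\mathbb E(v,v')^{2j}\le\sum_{j\le k}\frac{(2n\kappa)^j}{\prod_{i=0}^{j-1}(p+2i)}\le(k+1)\Big(\frac{4en\kappa}{p+k}\Big)^k.$$

In the last step, the terms increase because $n\kappa\ge p+k$ for small $c$, and the final denominator is at least $\max\{p^k,k!\}\ge((p+k)/2e)^k$. The right side equals $(k+1)(4ec_1)^k\delta^{-2}$. By Markov's inequality,

$$\Lambda:=3^k\|f^{\le k}\|_2\le1/(10\delta)\quad\text{with probability at least }3/4.\tag{3.8}$$

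We now restore $k$-wise independence by duality, as in [9]. Bonami's inequality implies $\|Q\|_2\le3^k\|Q\|_1$ for polynomials $Q$ of degree at most $k$ on the cube. By the Hahn–Banach theorem, there is a function $H$ with $|H|\le\Lambda$ and $H^{\le k}=f^{\le k}$. We take the one of least $L^2$ norm, which is a measurable choice.

The function $1+(f-H)/\Lambda$ is the density of $k$-wise independent uniform signs, and it is at least $f/\Lambda$. Under this density, (3.7) and (3.8) give $\mathbb P(s_p^2\le1-c\,\varepsilon_\alpha(y))\ge5\delta$. □

*Proof of Theorem 2.4.* Let $\mathbf Z$ be a standard normal $p\times n$ matrix. For $q$ vectors in $\mathbb R^p$, call $(\text{Gram matrix}-pI)/\sqrt p$ their *normalized Gram matrix*. Equip symmetric matrices with the Frobenius norm $|\cdot|$ and the corresponding Lebesgue measure. Put $R=\log^5n$ and $c_q=(4\pi)^{-q(q+1)/4}$. The next lemma is proved in the Appendix.

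**Lemma 3.3.** *Let $m=\lfloor c'\log n\rfloor$ for a small $c'=c'(y)\in(0,1)$. There is a random $p\times n$ matrix $\mathbf Z'$ whose law is invariant under left and right orthogonal transformations, with $\mathbb P(\operatorname{rank}\mathbf Z'<p)\to1$ and the following property. For large $n$ and all $q\le m$, the densities $f_q$ and $f_q'$ of the normalized Gram matrices of $q$ columns of $\mathbf Z$ and $\mathbf Z'$ satisfy*

$$f_q(\Gamma)\ge\tfrac12c_qe^{-|\Gamma|^2/4},\qquad |f_q'(\Gamma)-f_q(\Gamma)|\le n^{-m/4}f_q(\Gamma)\qquad\text{if }|\Gamma|\le R,$$

$$|f_q'(\Gamma)-f_q(\Gamma)|\le e^{-R|\Gamma|/4}\qquad\text{if }|\Gamma|>R.$$

Put $k=\lfloor m/8\rfloor$, and let $\nu$ and $\nu'$ be the laws of $\mathbf Z$ and $\mathbf Z'$. By rotation invariance, $f_q'/f_q$ is also the likelihood ratio of the $q$ columns themselves. Let $\mathcal G$ be the set of matrices whose normalized $n\times n$ Gram matrix has all entries at most $\log^2n$ in absolute value.

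Consider the signed measure $\sigma=\mathbf 1_{\mathcal G}(\nu'-\nu)$. For a set $S$ of at most $k$ columns, let $\sigma_S$ be the density of its $S$-marginal with respect to that of $\nu$. We claim that

$$|\sigma_S|\le2n^{-m/4}.\tag{3.9}$$

By averaging, it suffices to treat $|S|=k$. The density vanishes unless the normalized Gram matrix $\Gamma$ of these columns has entries at most $\log^2n$ in absolute value. In that case $|\Gamma|\le\log^3n$, so $f_k(\Gamma)\ge e^{-\log^6n}$, and the marginal of $\nu'-\nu$ has density at most $n^{-m/4}$ in absolute value.

It remains to bound the marginal of $\mathbf 1_{\mathcal G^c}(\nu'+\nu)$. Take a union bound over the at most $n^2$ remaining entries, each of which involves at most two further columns. For $q=k+2$, Lemma 3.3 gives

$$f_q+f_q'\le3f_q+e^{-R|\cdot|/4}\mathbf 1(|\cdot|>R).$$

The first term contributes three times the Gaussian conditional probability that the entry exceeds $\log^2n$ in absolute value. This is at most $e^{-\log^3n}$. Integrating the second term over the new entries and dividing by $f_k(\Gamma)$ gives at most $e^{-R^2/8+\log^6n}$. Both are $o(n^{-2-m/4})$, which proves (3.9).

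We cancel these marginals by a correction of the kind used in [1]. Let

$$H=\sum_{|S|\le k}\ \sum_{S'\subset S}(-1)^{|S\setminus S'|}\sigma_{S'}.$$

By the Hoeffding decomposition, $H\nu$ and $\sigma$ have the same marginals on every set of at most $k$ columns. By (3.9), $|H|\le(n+1)^k2^{k+1}n^{-m/4}\le1/n$. Hence

$$\nu+(1-1/n)(\sigma-H\nu)$$

is a probability measure that dominates $(1-1/n)\mathbf 1_{\mathcal G}\nu'$. Under it, any $k$ columns are independent and standard normal. Finally, $\nu'(\mathcal G)=\nu(\mathcal G)+\sigma_\emptyset\to1$, so the rank is less than $p$ with probability tending to one. □

*Proof of Corollary 2.5.* For small $y_0$, the lower bound in Theorem 2.1 is positive. If $\delta\ge1/p$, apply Theorem 2.4, noting that normal vectors satisfy (1.1) with $M=3^{\alpha/2}$.

If $\delta<1/p$, apply Theorem 2.3 with $k=\lfloor c_0\log(1/\delta)\rfloor$. For large $n$, the parameter $y$ of that theorem lies between $e^{2/c_0}p/n$ and $2e^{4/c_0}p/n$. Choose first $c_0$ and then $y_0$ so small that the theorem applies and its deviation $c\,\varepsilon_\alpha(y)$ exceeds $13\varepsilon_\alpha(Cp/n)$. □

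## 4 Appendix

*Proof of (3.1).* Put $\xi=b(X_i,v)^2$. Then $\mathbb P(\xi>z)\le Mb^\beta z^{-\beta}$ and $\mathbb Eh(\xi)=\int_0^\infty\min\{1,z\}\mathbb P(\xi>z)\,dz$.

If $\alpha<2$, then $nMb^\beta=2d(\beta-1)(2-\beta)$ and $\mathbb Eh(\xi)\le Mb^\beta/((\beta-1)(2-\beta))$. Both claims follow.

If $\alpha=2$, then $\ell=\log(n/(Cd))>5$, $nCb^2=d/\ell$ and $(Cb)^2=e^{-\ell}/\ell$. Split the integral at $Cb$ and $1$, and use $\mathbb E\xi=b$ on the first piece. This gives $\mathbb Eh(\xi)\le Cb^2(2+\log(1/(Cb)))\le2\ell Cb^2$. □

*Proof of Lemma 3.1.* Let $\psi\in\mathcal H$ be a unit vector. Telescoping $I-\Sigma_x^{\otimes r}$, and using $\Sigma_x\preceq I$ and the symmetry of $\psi$, we get

$$\langle\psi,Y(x)\psi\rangle\ge r\big\langle\psi,(u_xu_x^\top\otimes\Sigma_x^{\otimes(r-1)})\psi\big\rangle.$$

We use the standard Gaussian representation of the symmetric subspace (see [5]). If $g$ is a circular complex normal vector with covariance $\Sigma$, then $\mathbb E(gg^*)^{\otimes l}=l!\,\Sigma^{\otimes l}$ on symmetric tensors. For $\Sigma=\Sigma_x$, the density of $g$ with respect to the standard law is $(1+\eta|x|^2)e^{-\eta|(x,g)|^2}$.

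Let $\psi(g)\in\mathbb C^p$ be the contraction of $\psi$ with $g$ in its last $r-1$ factors. For standard $g$, we obtain

$$\langle\psi,Y(x)\psi\rangle\ge\frac{r\eta}{(r-1)!}\,\mathbb E\,|(x,\psi(g))|^2e^{-\eta|(x,g)|^2}.$$

Pass to polar coordinates. We have $\mathbb E|g|^{2(r-1)}=(r-1)!\,D'$. Under the weight $|g|^{2(r-1)}$, the variable $|g|^2$ has mean $p+r-1\le2d$. Since $2d\eta=b/9$, Jensen's inequality in the radial variable gives

$$\langle\psi,Y(x)\psi\rangle\ge r\eta D'\int|(x,\psi(v))|^2e^{-b|(x,v)|^2/9}\,dv,$$

where $dv$ is the uniform probability on the complex unit sphere.

The same representation with $\Sigma=I$ shows that $D'|\psi(v)|^2dv$ is a probability measure. Its density is at most $D'$. Put

$$S_v=\sum_i\omega_iX_iX_i^\top,\qquad \omega_i=e^{-b|(X_i,v)|^2/9},\qquad \theta=4b/9.$$

Take $\psi$ to be a lowest eigenvector of $W$. Summing over the columns and applying Jensen's inequality again, we obtain

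$$\exp\{-\tfrac{4d}9\lambda_{\min}(W)\}\le D'\int e^{-\theta(\lambda_{\min}(S_v)-n)}\,dv.\tag{4.1}$$

For fixed $v$, we use a variant of the barrier argument of [3, 12, 16]. Put $\varphi=2b/9$. Suppose that $B\succ0$ and $\operatorname{tr}B^{-1}\le\varphi$. For $x\in\mathbb R^p$, set

$$Q=x^\top B^{-1}x,\qquad q=\frac{x^\top B^{-2}x}{\operatorname{tr}B^{-2}},\qquad \Delta=\frac q{1+Q+\varphi q},\qquad B_1=B+xx^\top.$$

Since $B_1\succeq B\succeq I/\varphi$ and $\Delta<1/\varphi$, we have $B_1-\Delta I\succ0$. By the Sherman–Morrison formula,

$$\operatorname{tr}(B_1-\Delta I)^{-1}-\operatorname{tr}B_1^{-1}\le\frac\Delta{1-\varphi\Delta}\operatorname{tr}B^{-2}=\operatorname{tr}B^{-1}-\operatorname{tr}B_1^{-1}.$$

Thus $B_1-\Delta I$ satisfies the same conditions as $B$. Start from $B=(p/\varphi)I$ and add the vectors $x=\sqrt{\omega_i}X_i$ in turn. This gives $\lambda_{\min}(S_v)\ge\sum_i\Delta_i-p/\varphi$.

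At step $i$, let $Q_0$ and $q_0$ be the values of $Q$ and $q$ at $x=X_i$, and put

$$bq_1=b|(X_i,v)|^2/9+Q_0+(\varphi+\theta)q_0.$$

Using $1-e^{-z}\ge z/(1+z)$, we get

$$1-e^{-\theta\Delta_i}\ge\frac{\theta q_0}{\omega_i^{-1}+Q_0+(\varphi+\theta)q_0}\ge\theta q_0e^{-bq_1}\ge\theta q_0-\theta q_0\min\{1,bq_1\}.$$

Given the past, $q_0$ and $q_1$ are positive semidefinite quadratic forms in $X_i$ of trace at most one, and $\mathbb Eq_0=1$. By convexity of $h$ and (3.1), $\mathbb Eh(bq_j)\le2d/n$ for $j=0,1$.

Young's inequality gives $x\min\{1,x'\}\le h(x)+h(x')$ for $x,x'\ge0$. Hence $\mathbb Eq_0\min\{1,bq_1\}\le4d/(nb)=4\varepsilon$. The conditional mean of $e^{-\theta\Delta_i}$ is therefore at most $e^{-\theta(1-4\varepsilon)}$, and

$$\mathbb Ee^{-\theta(\lambda_{\min}(S_v)-n)}\le e^{2p+16d/9}.$$

Substitute this into (4.1) and multiply by $e^{-52d/9}$. □

Lemma 3.2 rests on the following fact. Its proof combines the deletion method of [6] with Maurey's empirical approximation. The use of random sparsification to control sparse norms follows Tikhomirov [13].

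**Lemma 4.1.** *Let $u_1,\dots,u_n$ be independent random vectors with $|u_i|\le1$ and $\sum_i\mathbb E|u_i|^4\le4d$. Suppose that $\sum_i\mathbb P(d(u_i,v)^2>z)\le dz^{-\beta}$ for all $z>0$ and unit $v$. Then there is a random index set $J$ such that $\mathbb Ee^{G(|J|)/A}\le e$ and*

$$\Big\|\sum_{i\in\mathcal I}u_iu_i^\top\Big\|\le A\quad\text{whenever }\mathcal I\cap J=\emptyset\text{ and }|\mathcal I|\le2d.$$

*Proof.* Put $\gamma=(\beta-1)/(\beta+1)$, $Q=\lceil2/\gamma\rceil\ge6$ and $B=128e^6$. For integers $1\le j\le d$, put $\rho_j^2=(B/j)(j/d)^\gamma$. Since $\beta(1-\gamma)=1+\gamma$,

$$\sum_i\mathbb P(|(u_i,v)|>\rho_j)\le B^{-1}j(j/d)^\gamma.\tag{4.2}$$

A *$j$-witness* is a pair of disjoint index sets $(E,F)$ with the following properties:

- $1\le|E|\le j$, $|F|=Qj$ and $\prod_{i\in E}|u_i|\ge e^{-j}$;
- for some integers $z_i$ with $\sum_{i\in E}|z_i|\le j$, the vector $w=\sum_{i\in E}z_iu_i/|u_i|^2$ satisfies $|(u_l,w)|>\rho_j|w|$ for all $l\in F$.

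By Markov's inequality, the expected number of admissible sets $E$ is at most $e^{4j}\sum_{l\le j}(4d)^l/l!\le(4e^5d/j)^j$. There are at most $8^j$ choices of $(z_i)$. Given these choices and $(u_i)_{i\in E}$, (4.2) bounds the expected number of sets $F$ by $B^{-j}(j/d)^{2j}$. So the expected number of $j$-witnesses is at most

$$\big(32e^5j/(Bd)\big)^j\le2^{-j}e^{-G(j)}.$$

Choose greedily a maximal family of witnesses with disjoint index sets, of orders $j_1,j_2,\dots$, and let $J$ be the union of these sets. Subadditivity gives $G(|J|)\le(Q+1)\sum_aG(j_a)$. Witness events on disjoint sets are independent. Summing over all possible families, we get

$$\mathbb E\exp\Big\{\sum_aG(j_a)\Big\}\le\exp\Big\{\sum_{j\ge1}2^{-j}\Big\}=e.$$

Now let $\mathcal I$ be as in the statement, so that it contains no witness. Let $\Gamma$ be the Gram matrix of $(u_i)_{i\in\mathcal I}$ and $f=\|\Gamma\|$. We may assume that $f\ge1$ and that these vectors are non-zero. Write $x_m^*$ for the $m$-th largest of the numbers $|x_i|$, and put $\omega_m=m^{-1/2}(m/d)^{\gamma/2}$. We claim that, for every $x\in\mathbb R^{\mathcal I}$,

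$$(\Gamma x)^*_m\le A\sqrt f\,\big(\omega_m\|x\|_2+\|x\|_1/m\big).\tag{4.3}$$

For $m<Q+2$, this follows from $|\Gamma_{il}|\le1$. Otherwise put $j=\lfloor m/(Q+2)\rfloor$, normalize $\|x\|_1=1$, and let $w_0=\sum_ix_iu_i$.

Let $\xi$ equal $\operatorname{sign}(x_i)u_i/|u_i|^2$ with probability $|x_i||u_i|^2$, and zero with the remaining probability. Let $w$ be the average of $j$ independent copies of $\xi$, and let $E$ be the set of indices drawn. Then

$$\mathbb E|w-w_0|^2\le1/j,\qquad \mathbb E\sum_{i\in E}\log(1/|u_i|)\le j/(2e).$$

So some outcome has both $|w-w_0|^2\le2/j$ and $\prod_{i\in E}|u_i|\ge e^{-j}$.

Since $\mathcal I$ contains no witness, fewer than $Qj$ indices in $\mathcal I\setminus E$ satisfy $|(u_l,w)|>\rho_j|w|$. Since $\sum_{l\in\mathcal I}(u_l,w-w_0)^2\le2f/j$, fewer than $j$ indices satisfy $|(u_l,w-w_0)|>\sqrt{2f}/j$. Also $|w_0|\le\sqrt f\|x\|_2$. Therefore

$$(\Gamma x)_m^*\le\rho_j\big(\sqrt f\|x\|_2+\sqrt{2/j}\big)+\sqrt{2f}/j,$$

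which proves (4.3).

We next interpolate between (4.3) and the trivial bound $(\Gamma x)^*_m\le f\|x\|_2/\sqrt m$. Write $x=x'+x''$, where $x'$ keeps the coordinates larger than $\|x\|_{4/3}(fm)^{-3/4}$ in absolute value. Then

$$\|x'\|_1\le\|x\|_{4/3}(fm)^{1/4},\qquad \|x''\|_2\le\|x\|_{4/3}(fm)^{-1/4}.$$

Apply (4.3) to $x'$ and the trivial bound to $x''$, both at rank $\lceil m/2\rceil$. This gives

$$(\Gamma x)^*_m\le A\big(\sqrt f\,\omega_m\|x\|_2+f^{3/4}m^{-3/4}\|x\|_{4/3}\big).\tag{4.4}$$

Finally, take a unit $x$ with $(x,\Gamma x)=f$, and relabel so that $|x_1|\ge|x_2|\ge\cdots$. Let $N$ and $N'$ run over the powers of two in $[1,|\mathcal I|]$. Let $x^{<N}$ be the restriction of $x$ to indices below $N$, and put $a_N=\sqrt N|x_N|$. Then $\sum_Na_N^2\le2$.

The vector $y_N=x^{<2N}+x^{<N}$ satisfies $\|y_N\|_2\le2$ and $\|y_N\|_{4/3}\le2\sum_{N'\le N}N'^{1/4}a_{N'}$. By telescoping and (4.4),

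$$\begin{aligned}f&=\sum_N(x^{<2N}-x^{<N},\Gamma y_N)\le\sum_N|x_N|\sum_{m\le N}(\Gamma y_N)_m^*\\&\le A\sqrt f\sum_Na_N(N/d)^{\gamma/2}+Af^{3/4}\sum_{N'\le N}(N'/N)^{1/4}a_Na_{N'}\le Af^{3/4}.\end{aligned}$$

Hence $f\le A$. □

*Proof of Lemma 3.2.* Put $u_i=u_{X_i}$. For a unit $v$, the variables $\xi_i=d(u_i,v)^2$ are at most $b(X_i,v)^2$, so (3.1) holds for them too.

Since $|u_i|\le1$ and $d\ge p$, the quantity $|u_i|^4=2h(|u_i|^2)$ is at most the average of $2h(d(u_i,v)^2)$ over the coordinate vectors $v$. Thus $\sum_i\mathbb E|u_i|^4\le4d$, and Lemma 4.1 provides a set $J$.

Use the first bound in (3.2) for $i\in J$ and the second for $i\notin J$. Since $\sum_i\mathbb Eu_iu_i^\top\preceq\eta nI$, we get

$$\lambda_{\max}(W)\le18|J|/r+18\|B\|,\qquad B=\sum_{i\notin J}u_iu_i^\top-\sum_{i=1}^n\mathbb Eu_iu_i^\top.$$

Take a $1/4$-net of the unit sphere with at most $9^p$ points. Let $V$ be the maximum, over $v$ in the net, of the two quantities

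$$\Big|\sum_i\big(\min\{\xi_i,1\}-\mathbb E\min\{\xi_i,1\}\big)\Big|\quad\text{and}\quad\#\{i:\xi_i>1\}.$$

By (3.1),

$$\sum_i\mathbb E\min\{\xi_i,1\}^2\le4d,\qquad\sum_i\mathbb P(\xi_i>1)\le d,\qquad\sum_i\mathbb E(\xi_i-1)_+\le2d.$$

Hence $\mathbb Ee^V\le3\cdot9^pe^{4d}$, and $\|V\|_{L^m}\le A(d+m)$. For $v$ in the net,

$$d\,|(v,Bv)|\le V+|J|+2d+\sum_{i\notin J,\ \xi_i>1}\xi_i.$$

The last sum splits into at most $1+V/d$ groups of size at most $2d$. By Lemma 4.1, each group contributes at most $Ad$. The norm $\|B\|$ is at most twice the maximum of $|(v,Bv)|$ over the net, and $r\le2d$. Therefore

$$\lambda_{\max}(W)\le A(1+V/d+|J|/r).$$

For $x\ge1$, we have $G(xr)\ge xG(r)/(1+\log x)\ge x^{2/3}t/48$. So $|J|/r\le1+(48G(|J|)/t)^{3/2}$. Since $\|G(|J|)\|_{L^{3m/2}}\le Am$ and $t\le2d$, the lemma follows. □

*Proof of Lemma 3.3.* In this proof, constants depend only on $y$. Let $x_1,\dots,x_n$ be the eigenvalues of $n^{-1}\mathbf Z^\top\mathbf Z$, including zeros, and let $\bar x$ be their average. With probability tending to one,

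$$\max_lx_l\le5,\qquad|n\bar x-p|\le n^{1/4},\qquad\Big|\sum_l(x_l-\bar x)^2-p\Big|\le n^{1/4}.\tag{4.5}$$

The first bound is the standard norm estimate. The other two follow from Chebyshev's inequality, since $\sum_lx_l$ and $\sum_lx_l^2$ have bounded variances.

The Kolmogorov distance between the empirical law of the non-zero $x_l$ and the Marchenko–Pastur law with ratio $p/n$ is $O(n^{-1/6})$ in probability [2, Chapter 8]. So, with probability tending to one, each of the $m$ points $1+j\sqrt y/m$, $1\le j\le m$, has at least $N=\lceil\sqrt n\rceil$ eigenvalues within distance $\sqrt y/(8m)$. Let $\mathcal E$ be the event that this and (4.5) hold.

*Moving the spectrum.* On $\mathcal E$, form $N$ disjoint groups $(z_1,\dots,z_m)$ of eigenvalues, with $z_j$ near the $j$-th point. Choose one further non-zero eigenvalue $z_0$, and move it to zero at unit speed. At the same time, move each group according to

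$$\dot z_j=\ell_j(z_0)/N,$$

where $\ell_1,\dots,\ell_m$ are the Lagrange basis polynomials for the current nodes of that group. The interpolation formula shows that $\sum_lF(x_l)$ stays constant for every polynomial $F$ of degree at most $m$.

While each node stays within $\sqrt y/(4m)$ of its centre, we have $|z_i-z_j|\ge|i-j|\sqrt y/(2m)$ for $1\le i,j\le m$. Hence $|\ell_j(z_0)|\le A^m\le n^{1/4}$ if $c'$ is small. Each node then moves by at most $5n^{-1/4}=o(1/m)$, so the motion continues until $z_0=0$.

We obtain $x'\in[0,5]^n$ with fewer than $p$ non-zero coordinates and the same first $m$ power sums as $x$. Outside $\mathcal E$, put $x'=x$. Let $\mathbf Z'$ have the spectrum $x'$ in place of $x$, with Haar-distributed singular vectors independent of the spectrum.

*Comparing densities.* Fix $x$ in $\mathcal E$. Put $a_l=(x_l-\bar x)/\sqrt p$ and $a_0=(n\bar x-p)/\sqrt p$. For independent standard normal vectors $g_l\in\mathbb R^q$, set

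$$U=a_0I+\sum_{l=1}^na_lg_lg_l^\top,\qquad V=n^{-1/2}\sum_{l=1}^n(g_lg_l^\top-I).$$

Given $V=0$, the matrix with rows $g_l^\top/\sqrt n$ is a Haar frame. So, given $x$, the normalized Gram matrix of $q$ columns has the law of $U$ given $V=0$. Its density is $f_{U,V}(\Gamma,0)/f_V(0)$.

Let $\Theta_0,\Theta_1,\Xi$ be real symmetric matrices with $|\Theta_0|\le R$. Put $\Theta=\Theta_0+i\Theta_1$ and $\rho^2=|\Theta_1|^2+|\Xi|^2$. We estimate

$$\Phi:=\mathbb Ee^{\operatorname{tr}\Theta U+i\operatorname{tr}\Xi V}=e^{a_0\operatorname{tr}\Theta-i\sqrt n\operatorname{tr}\Xi}\prod_{l=1}^n\det\big(I-2a_l\Theta-2in^{-1/2}\Xi\big)^{-1/2}$$

and its counterpart $\Phi'$ for $x'$. For both spectra, $a_0=O(n^{-1/4})$ and

$$\sum_{l\ge1}a_l=0,\qquad\sum_{l\ge1}a_l^2=1+O(n^{-3/4}),\qquad\max_{l\ge1}|a_l|=O(n^{-1/2}).$$

Suppose that $\rho\le n^{1/8}$. Expand the logarithms in powers of the matrices $a_l\Theta+in^{-1/2}\Xi$, whose Frobenius norms are $O(n^{-3/8})$. The terms of degree at most $m$ agree for $x$ and $x'$. Hence, uniformly,

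$$\log\Phi=\operatorname{tr}\Theta^2-\operatorname{tr}\Xi^2+o(1),\qquad|\log\Phi-\log\Phi'|\le n^{-m/3}.\tag{4.6}$$

For larger $\rho$, put $M_l=a_l\Theta_1+n^{-1/2}\Xi$. Since $I/2\preceq I-2a_l\Theta_0\preceq2I$,

$$|\Phi|\le2e^{|\Theta_0|^2}\prod_l(1+|M_l|^2)^{-1/4}\le2e^{|\Theta_0|^2}(1+A\rho^2/n)^{-n/(8A)}.$$

The last step uses $\sum_l|M_l|^2\ge\rho^2/2$, $|M_l|^2\le A\rho^2/n$ and concavity of the logarithm. The variables $(\Theta_1,\Xi)$ have dimension $q(q+1)=O(\log^2n)$. So the integrals of $|\Phi|$ and $|\Phi'|$ over $\rho>n^{1/8}$ are at most $e^{|\Theta_0|^2-n^{1/5}}$.

Fourier inversion gives

$$f_{U,V}(\Gamma,0)=(2\pi)^{-q(q+1)}\int e^{-\operatorname{tr}\Theta\Gamma}\,\Phi\,d\Theta_1\,d\Xi.$$

Inversion in $\Xi$ alone, with $\Theta=0$, gives $f_V(0)=(1+o(1))c_q$.

For $|\Gamma|\le R$, take $\Theta_0=\Gamma/2$. By (4.6), the integrand is $\exp\{-|\Gamma|^2/4-\rho^2+o(1)\}$ on $\rho\le n^{1/8}$. Thus the density given $x$ is $(1+o(1))c_qe^{-|\Gamma|^2/4}$.

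For any $\Gamma$ and any admissible $\Theta_0$, the same estimates show that the densities given $x$ and $x'$ differ by at most

$$An^{-m/3}c_q\exp\{|\Theta_0|^2-\operatorname{tr}\Theta_0\Gamma\}.$$

Use $\Theta_0=\Gamma/2$ if $|\Gamma|\le R$, and $\Theta_0=R\Gamma/(2|\Gamma|)$ otherwise. Since $\mathbb P(\mathcal E)\to1$ and $x'=x$ outside $\mathcal E$, averaging over $x$ proves the lemma. □
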